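# The Instance-Dependent Price of Replicability in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is *$\rho$-replicable* if two executions with the same seed and independent rewards select the same sequence of arms with probability at least $1-\rho$. Without this requirement, regret is governed by $\sum_i 1/\Delta_i$, where $0=\Delta_1\le\dots\le\Delta_K$ are the gaps of the arms. We identify the quantity that takes its place under replicability:
$$
\frac1{\rho^2}\sum_{i=2}^K\frac{\Delta_i}{W_i^2},\qquad\text{where}\qquad W_i=\max_{j<k\le i}\frac{\Delta_k-\Delta_j}{\sqrt{k-j}}.
$$
Up to polylogarithmic factors, a single algorithm attains this regret on every instance, and no replicable algorithm improves on it throughout a small neighborhood of any gap profile. Both statements extend to all finite horizons. We also prove that equally spaced means cost an extra factor $K$ even when their values are known, and that no replicable algorithm is optimal for every exactly known profile. These results answer three open questions of Deb and Banerjee (2026).

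## 1 Introduction

When an adaptive experiment is repeated, a small change in the early observations can redirect all later decisions. *Algorithmic replicability* (Impagliazzo et al., 2022) excludes this behavior. In a *multi-armed bandit* (MAB), it asks that two executions sharing their internal randomness play the same arms in the same order, with probability at least $1-\rho$ (Esfandiari et al., 2023).

Bollini et al. (2026) ask whether replicable algorithms can nearly match non-replicable ones. They show that the dependence on the horizon $T$ is preserved, even under constraints. The dependence on the instance is much less understood. The classical complexity of a $K$-armed instance is $H_1=\sum_{i\ge2}1/\Delta_i$, while their algorithm for unconstrained MABs has regret $\widetilde{\mathcal O}(K^2H_1/\rho^2)$. Deb and Banerjee (2026) reduce $K^2$ to $K$, and show that every algorithm loses such a factor on *some* instance. On other instances, no such factor is needed. This leaves the following question:

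> *How much does replicability cost on a given instance?*

We answer it up to polylogarithmic factors, which $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide.

### 1.1 Original Contributions

We introduce the *replicable gaps* $W_i$ defined in the abstract, and the complexity $H^\star=\sum_{i\ge2}\Delta_i/W_i^2$. The ordinary gap measures how far arm $i$ is from the best arm. The replicable gap measures how wide and sparsely populated a window one can find between them.

**An upper bound on every instance (Theorem 4.2).** Our algorithm, called `SERENA`, has regret $\widetilde{\mathcal O}(H^\star/\rho^2)$. It knows neither the gaps nor the horizon, and it replicates its entire infinite sequence of actions. More generally, its regret at each horizon is $\widetilde{\mathcal O}(\mathcal C_T)$, where $\mathcal C_T$ is an explicit finite-horizon version of $H^\star/\rho^2$.

**A matching lower bound around every gap profile (Theorem 5.2).** Fix any horizon and any profile with gaps at most $1/4$. Every replicable algorithm, even one designed for this profile, has regret $\widetilde\Omega(\mathcal C_T)$ on an instance with almost the same gaps.

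**Exactly known gaps (Theorems 5.3 and 5.4).** If the means are equally spaced, every replicable algorithm has regret $\widetilde\Omega(KH_1/\rho^2)$, at long horizons, on some ordering of them. For other profiles, knowing the means up to their order saves a polynomial factor that no single algorithm can save. Hence the perturbation in Theorem 5.2 cannot be removed.

The best previous upper bounds were $\widetilde{\mathcal O}(H_{\rm E}/\rho^2)$ and $\widetilde{\mathcal O}(H_{\rm J}/\rho^2)$, attained by different algorithms, where $H_{\rm E}=\sum_{i\ge2}\Delta_i/\Delta_2^2$ and $H_{\rm J}=\sum_{i\ge2}i/\Delta_i$. We always have $H_1\le H^\star\le\min\{H_{\rm E},H_{\rm J}\}$. The table, which omits constants, shows that the improvement can be a factor $K$.

| Gaps of the suboptimal arms | $H_1$ | $\min\{H_{\rm E},H_{\rm J}\}$ | $H^\star$ |
|---|---|---|---|
| All equal to $1/4$ | $K$ | $K$ | $K$ |
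| One equal to $1/K$, the others $1/4$ | $K$ | $K^2$ | $K$ |
| Equally spaced in $(0,1/4]$ | $K\ln K$ | $K^2$ | $K^2$ |

Our results concern regret only. We do not optimize logarithmic factors, and the algorithm may take time exponential in $K$. The lower bounds also apply to constrained MABs, which contain the unconstrained ones, but the upper bound does not cover constraints.

### 1.2 Related Works

Esfandiari et al. (2023) introduce replicable bandits and obtain regret $\widetilde{\mathcal O}(K^2H_1/\rho^2)$. Komiyama et al. (2024) prove the $H_{\rm E}$ bound and a lower bound for two arms, and they separate the $\ln T$ term from the cost of replicability. Ahmadi et al. (2024) study time-varying distributions with full information.

The closest work is that of Deb and Banerjee (2026). They prove the $H_{\rm J}$ bound and a lower bound $\Omega(H_1/\rho^2)$ for comparable gaps. They also prove a lower bound $\Omega(KH_1/(\rho^2\ln K))$ at a profile that depends on the algorithm. They leave three questions open:

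1. Which complexity replaces $H_1$?
2. Can one algorithm attain $\min\{H_{\rm E},H_{\rm J}\}/\rho^2$?
3. Does a single multiset of gaps force the factor $K$ on every algorithm?

Theorems 4.2 and 5.2 answer the first. Theorem 4.2 answers the second, and Theorem 5.3 the third, both affirmatively.

Several of our ingredients are known. Replicating $m$ decisions jointly costs a factor $\sqrt m$ in accuracy rather than $m$ (Bun et al., 2023; Hopkins et al., 2024). Our choice of window resembles the sparse vector technique (Dwork et al., 2009). We also use the exponential mechanism (McSherry and Talwar, 2007) and randomized rounding (Impagliazzo et al., 2022). In the lower bounds, we follow Deb and Banerjee in differentiating a smoothed function of the most likely execution and using the independence of the scores of different arms. Lower bounds that exchange two arms before they are well explored appear in Simchowitz et al. (2017).

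## 2 Preliminaries

### 2.1 Stochastic MABs

There are $K\ge2$ arms with independent rewards in $[0,1]$ and unknown means. In the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_K$; the learner does not know this order. The sorted gaps $\Delta_i=\mu_1-\mu_i$ form the *profile* of the instance.

At round $t$ the learner selects an arm $a_t$ and observes its reward. Let $N_i$ be the number of pulls of arm $i$ in $T$ rounds. The regret is $R_T=\sum_i\Delta_iN_i$. We write $[n]=\{1,\dots,n\}$, and $c,C$ denote positive universal constants.

### 2.2 Replicability in Learning

**Definition 2.1.** Let $\rho\in(0,1)$. An algorithm is *$\rho$-replicable* if, on every instance, two executions with the same random seed $\xi$ and independent rewards select the same sequence of arms with probability at least $1-\rho$.

We use *correlated sampling*, where $\mathrm{TV}$ denotes total variation distance.

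**Lemma 2.2** (Kleinberg and Tardos, 2002; Holenstein, 2009). *For every finite set there is a map $\mathtt{CS}(P,\xi)$ such that, for all distributions $P,P'$ on the set, $\mathtt{CS}(P,\xi)$ has law $P$ and $\mathbb P_\xi(\mathtt{CS}(P,\xi)\ne\mathtt{CS}(P',\xi))\le2\,\mathrm{TV}(P,P')$.*

### 2.3 Replicable Gaps

**Definition 2.3.** For $i\ge2$ and $\epsilon>0$, let
$$
W_i=\max_{1\le j<k\le i}\frac{\Delta_k-\Delta_j}{\sqrt{k-j}},\qquad H(\epsilon)=\sum_{i=2}^K\frac{\Delta_i+\epsilon}{(W_i+\epsilon)^2}.
$$
When $\Delta_2>0$, let $H^\star=H(0)$. The *resolution* and the *complexity* at horizon $T$ are
$$
\epsilon_T=\max\{\epsilon\in(0,1]:\rho^2T\epsilon\le H(\epsilon)\},\qquad\mathcal C_T=T\epsilon_T.
$$

The sequence $W_i$ is nondecreasing, and $\max\{\Delta_2,\Delta_i/\sqrt{i-1}\}\le W_i\le\Delta_i$. Hence $H$ is decreasing and is at least $1/2$ on $(0,1]$. It follows that $\epsilon_T\ge1/(2T)$, and that $\mathcal C_T=H(\epsilon_T)/\rho^2$ unless $\epsilon_T=1$. In particular,
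$$
T\ge\frac{H^\star}{\rho^2\Delta_2}\quad\Longrightarrow\quad\epsilon_T\le\Delta_2\quad\text{and}\quad\frac{H^\star}{4\rho^2}\le\mathcal C_T\le\frac{H^\star}{\rho^2}.\tag{1}
$$

## 3 Warm-Up: A Single Replicable Elimination

### 3.1 Where to Cut

The set of surviving arms is visible in the action sequence, so the whole set must be replicated. Suppose that we apply a randomized threshold of width $w$, and that $m$ arms lie within this width of it. Estimation errors of size $\eta$ then change the law of the surviving set by about $\eta\sqrt m/w$.

The threshold should therefore sit where $w/\sqrt m$ is large. Its location depends on the data, so it must be replicated too. Many locations may be borderline, and we avoid paying for all of them by revealing only the first acceptable one.

### 3.2 Algorithm

Let $\psi(s)=1/(1+e^{-s})$ for $|s|<L$, with $\psi(s)=1$ for $s\ge L$ and $\psi(s)=0$ for $s\le-L$.

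> **Algorithm 1: `Cut`**
>
> **Require:** a nonempty set $A\subseteq[K]$, a vector $x\in[0,1]^A$, parameters $u,v>0$ and $L\ge\max\{1,\ln K\}$.
>
> 1. Set $M=\max_ax_a$ and $D=\sum_{a\in A}\big(1+\frac{M-x_a}{u+v}\big)$.
> 2. List all *windows* $(y,w)$ with $w\in\{2^ku:0\le k\le\lceil\frac12\log_2K\rceil\}$ and $y\in w\mathbb Z\cap[0,1]$. Sort them by decreasing $y-Lw$, breaking ties in a fixed way.
> 3. For each window, compute
> $$\beta=\max\Big\{\ln\Big(\frac{u^2}{w^2}\sum_{a\in A}e^{-|x_a-y|/w}\Big),\ \frac{y-M+v}{w}+L+1\Big\}.$$
> If $\beta\le1$, mark the window independently with probability $\min\{1,e^{-L\beta}\}$.
> 4. If no window is marked, set $A'=A$. Otherwise take the first marked window, and put each $a\in A$ in $A'$ independently with probability $\psi((x_a-y)/w)$.
> 5. Draw a *leader* $b\in A$ with probability proportional to $e^{Lx_b/u}$. If $x_b<M-u$, replace it by a maximizer of $x$.
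> 6. Draw $U$ uniformly from $[0,1]$ and set $\widehat D=\big\lceil e^{\lceil\ln D+U\rceil}\big\rceil$.
> 7. **Return** $(A',b,\widehat D)$.

The first term of $\beta$ checks that the window is sparse. The second checks that it lies well below the best arm. We denote the law of the output by $P(x)$.

**Lemma 3.1.** *The output of `Cut` always satisfies (i)–(iii), and its law satisfies (iv).*

*(i) $A'$ contains every $a$ with $x_a\ge M-v$.*

*(ii) Let $m\in[K]$ and $0\le p<p'\le M-v$, with $p'-p\ge8Lu\sqrt m$. If fewer than $m$ entries of $x$ lie in $(p,p')$, then $A'$ contains no $a$ with $x_a\le p$.*

*(iii) $x_b\ge M-u$ and $D\le\widehat D\le9D$.*

*(iv) If $\|x-x'\|_\infty\le\eta\le u/2$, then $\mathrm{TV}(P(x),P(x'))\le7L\eta/u+K(5+1/u)e^{-L/2}$.*

## 4 Replicable Regret on Every Instance

### 4.1 Algorithm

We now present *Sparse-window Elimination for REplicable aNd Anytime learning* (`SERENA`). Epoch $h\ge1$ uses the parameters
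$$
n_h=2^h,\quad L_h=4\ln\frac{16Kn_h}\rho,\quad u_h=\frac{112\,h^2L_h^{3/2}}{\rho\sqrt{n_h}},\quad v_h=\sqrt{\frac{2\ln(4Kh^2/\delta)}{n_h}}.
$$

> **Algorithm 2: `SERENA`**
>
> **Require:** $\rho,\delta\in(0,1)$ and a seed $\xi=(\xi_1,\xi_2,\dots)$ with independent components.
>
> Set $A_1=[K]$. For $h=1,2,\dots$:
>
> 1. *Explore.* Pull each arm of $A_h$ for $n_h$ rounds, in a fixed order. Let $x_h$ be the empirical means of these pulls.
> 2. *Cut.* Set $(A_{h+1},b_h,\widehat D_h)=\mathtt{CS}(P(x_h),\xi_h)$, using the parameters $u_h,v_h,L_h$.
> 3. *Exploit.* Pull $b_h$ for $n_h\widehat D_h$ rounds.

The exploitation step lasts long enough to amortize the next exploration step. This is what makes the algorithm adapt to every horizon.

**Lemma 4.1.** *`SERENA` is $\rho$-replicable over the infinite horizon.*

**Theorem 4.2.** *On every instance, with probability at least $1-\delta$, `SERENA` satisfies, for all $T$ simultaneously,*
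$$
R_T\le C\Big(\rho^2\ln\frac1\delta+\ln^9\frac{2KT}\rho\Big)\,\mathcal C_T.\tag{2}
$$
*If $\Delta_2>0$, then on the same event, for all $T$,*
$$
R_T\le C\sum_{i=2}^K\Delta_i\min_{j<k\le i}\frac{\ln\frac1\delta+\frac{k-j}{\rho^2}\ln^9\frac{2K}{\rho\Delta_2}}{(\Delta_k-\Delta_j)^2}=\widetilde{\mathcal O}\Big(\frac{H^\star}{\rho^2}\Big).\tag{3}
$$

Taking $\delta=1/(2T)$ gives the same bounds in expectation at horizon $T$. In (3), the pair $(j,k)=(1,2)$ recovers the $H_{\rm E}$ bound. The pair $(1,i)$ gives $\mathcal O(H_1\ln(2T))+\widetilde{\mathcal O}(H_{\rm J}/\rho^2)$, where the second term does not depend on $T$.

## 5 Lower Bounds

In this section $\rho\le1/100$, and algorithms may know $T$. The lower bounds use replicability only on Bernoulli instances with means in $[1/4,3/4]$.

### 5.1 The Cost of Separating Two Arms

The *symmetrization* of an algorithm first relabels the arms by a uniform permutation stored in the seed. This preserves replicability and averages the regret over all relabelings of an instance.

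Fix $\frac34\ge\bar\mu_1\ge\dots\ge\bar\mu_K\ge\frac14$ and probabilities $\theta_2,\dots,\theta_K\in(0,\frac12]$. Define
$$
B=\lceil2\ln(20K)\rceil,\qquad I_k=[\bar\mu_k,\ \bar\mu_{\max\{k-B,1\}}],\qquad V_i=\sum_{k=2}^i\frac{|I_k|^2}{\theta_k}.
$$
Draw a Bernoulli instance $\mu$ as follows. Independently, each arm $k\ge2$ *moves* with probability $\theta_k$, in which case $\mu_k$ is uniform on $I_k$. Every other arm has $\mu_k=\bar\mu_k$. The arms keep the indices they have in $\bar\mu$.

**Lemma 5.1.** *There is a universal $c_0\in(0,1]$ such that the following holds for every symmetrized $\rho$-replicable algorithm. If $i\ge2$ and $n\ge0$ satisfy $\rho^2nB^5V_i\le c_0$, then on the random instance*
$$
\mathbb P(N_i\le n<N_1)\le0.88.
$$

The proof tracks the order in which arms pass $n$ pulls. Replicability forces nearby arms to be almost equally likely to pass next. Chaining these comparisons from arm $i$ to arm $1$ costs the Euclidean norm of the spacings between means, rather than their sum. Arms that have already passed may be known very accurately, so the chain has to step around them.

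### 5.2 A Matching Bound Around Every Profile

**Theorem 5.2.** *Fix $T\ge1$, $\gamma\in(0,1/2]$ and a profile with $\Delta_K\le1/4$. For every $\rho$-replicable algorithm there is a Bernoulli instance, with best mean $3/4$ and profile $\Delta'$, such that*
$$
|\Delta_i'-\Delta_i|\le\gamma(\Delta_i+\epsilon_T)\quad\text{for all }i,\qquad\mathbb E[R_T]\ge\frac{c\,\gamma^3\,\mathcal C_T}{\ln^8(2K)\,\ln^2\frac4{\Delta_2+\epsilon_T}}.
$$
*Here $\epsilon_T$ and $\mathcal C_T$ refer to the original profile.*

Thus `SERENA` is nearly minimax optimal for all sets of such profiles at once. Its worst regret on a set is at most $\widetilde{\mathcal O}(\gamma^{-3})$ times the minimax regret on the $\gamma$-enlargement of that set.

By (1), for long horizons the perturbation changes each gap by a factor in $[1-2\gamma,1+2\gamma]$. Consequently, any valid regret bound that is stable under constant-factor changes of the gaps is $\widetilde\Omega(H^\star/\rho^2)$.

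### 5.3 Exactly Known Gaps

For equally spaced means, no perturbation is needed.

**Theorem 5.3.** *Let $0<s\le1/(2K)$. For every $\rho$-replicable algorithm, some ordering of the Bernoulli means $\frac34-(i-1)s$, $i\in[K]$, gives*
$$
\mathbb E[R_T]\ge c\min\Big\{Ts,\ \frac{K}{\rho^2s\ln^8(2K)}\Big\}.
$$

Here $H_1\le(1+\ln K)/s$, so the bound is $\widetilde\Omega(KH_1/\rho^2)$ once $T\ge K/(\rho s)^2$. In general, however, no algorithm can compete with those designed for one exact profile.

**Theorem 5.4.** *Let $K=r^5$ for an integer $r\ge2$, let $\rho\le\min\{1/r,1/100\}$, and let $T\ge16K^2/\rho^2$. Every $\rho$-replicable algorithm has expected regret $\widetilde\Omega(K^{6/5}/\rho^2)$ on some Bernoulli instance for which another $\rho$-replicable algorithm has expected regret $\widetilde{\mathcal O}(K/\rho^2)$ under every relabeling.*

## Appendix A. Proofs Omitted from Section 3

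**Proof of Lemma 3.1.**

(i) If no window is marked, then $A'=A$. A marked window has $\beta\le1$, and hence $y+Lw\le M-v$. So every arm with $x_a\ge M-v$ is kept with probability one.

(ii) Choose a listed width with $u\sqrt m\le w<2u\sqrt m$, and choose $y\in w\mathbb Z$ with $p+Lw\le y\le p+(L+1)w$. Since $(2L+2)w\le8Lu\sqrt m$, we have $y+(L+1)w\le p'\le M-v$. Thus the second term of $\beta$ is nonpositive.

Entries outside $(p,p')$ are at distance at least $Lw$ from $y$. Therefore
$$
\sum_ae^{-|x_a-y|/w}\le m-1+Ke^{-L}\le m\le w^2/u^2.
$$
Hence $\beta\le0$, and this window is marked. The first marked window $(y',w')$ then satisfies $y'-Lw'\ge y-Lw\ge p$, so it removes every arm with $x_a\le p$.

(iii) The bound on $x_b$ holds by construction. Moreover, $D\le\widehat D\le e^2D+1\le9D$, since $D\ge1$.

(iv) The three outputs are independent, so we couple them separately.

*The window.* Each $\beta$ is $(1/u)$-Lipschitz in $\|\cdot\|_\infty$. Let $\pi_t^+\ge\pi_t^-$ be the two marking probabilities of the $t$-th window under $x$ and $x'$. If both values of $\beta$ are at most $1$, then $\pi_t^-\ge e^{-L\eta/u}\pi_t^+$. Otherwise both exceed $1/2$, so $\pi_t^+\le e^{-L/2}$. In either case,
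$$
\pi_t^+-\pi_t^-\le(L\eta/u)\,\pi_t^++e^{-L/2}.
$$
There are at most $K(1+1/u)$ windows. Using the same uniform variables for the marks, the first marked windows differ with probability at most
$$
\sum_t(\pi_t^+-\pi_t^-)\prod_{t'<t}(1-\pi_{t'}^+)\le\frac{L\eta}u+K(1+1/u)e^{-L/2}.
$$

*The set.* Suppose that both inputs select $(y,w)$. Replacing $\psi$ by the untruncated logistic function changes each of the two product laws by at most $Ke^{-L}$.

The Kullback–Leibler divergence between Bernoulli laws with logits $s,s'$ is the Bregman divergence of $\ln(1+e^s)$, whose second derivative is at most $e^{-|s|}$. It is therefore at most $\frac12(s-s')^2e^{-|s|+|s-s'|}$. Here $|s-s'|\le\eta/w\le1/2$. Since $\beta\le1$, the divergence between the products is at most
$$
\frac{\eta^2}{2w^2}\,e^{1/2}\sum_ae^{-|x_a-y|/w}\le\frac{e^{3/2}\eta^2}{2u^2}.
$$
By Pinsker's inequality, this step contributes at most $2\eta/u+2Ke^{-L}$.

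*The leader.* Before replacement, the two laws are within a factor $e^{2L\eta/u}$ of each other. A replacement has probability at most $Ke^{-L}$ under each input. This step contributes at most $2L\eta/u+2Ke^{-L}$.

*The length.* Each summand of $D$ is at least $1$ and changes by at most $2\eta/u$. So $\ln D$ changes by at most $2\eta/u$. With a shared $U$, the rounded values differ with at most this probability.

Adding the four contributions proves the claim. ∎

## Appendix B. Proofs Omitted from Section 4

**Proof of Lemma 4.1.** Consider the *ideal execution*, which uses the true means in place of every $x_h$. Its actions are a function of the seed. Put $\rho_h=\rho/(8h^2)$ and $\eta_h=\sqrt{L_h/n_h}$. Then $7L_h\eta_h/u_h=\rho_h/2$, $\eta_h\le u_h/2$ and $1/u_h\le n_h$.

Suppose that a real execution agrees with the ideal one before epoch $h$. The rewards of this epoch and the seed $\xi_h$ are fresh. By Hoeffding's inequality, some estimate has error above $\eta_h$ with probability at most $2Ke^{-2L_h}$. By Lemma 3.1(iv), the expected total variation distance between the two laws passed to $\mathtt{CS}$ is at most
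$$
\frac{\rho_h}2+8Kn_he^{-L_h/2}\le\frac{\rho_h}2+\frac\rho{32n_h}\le\rho_h,
$$
where we used $h^2\le2n_h$.

By Lemma 2.2, the real execution ever departs from the ideal one with probability at most $\sum_h2\rho_h\le\rho/2$. A union bound over two real executions concludes the proof. ∎

**Proof of Theorem 4.2.** Write $z_h=u_h+v_h$, and let $M_h,D_h$ be the values of $M,D$ in epoch $h$. Let $\mathcal E$ be the *clean event* that $|x_{h,a}-\mu_a|\le v_h/2$ for all $h$ and all $a\in A_h$. Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\sum_h\delta/(2h^2)\ge1-\delta$. We work on $\mathcal E$.

By Lemma 3.1(i), arm $1$ is never eliminated. Hence $|M_h-x_{h,a}-\Delta_a|\le v_h$ for all $a\in A_h$, and the leader has gap at most $z_h$.

*Elimination times.* Let $h_i\le\infty$ be the first epoch in which some $j<k\le i$ satisfy
$$
\Delta_k-\Delta_j\ge2v_h+8L_hu_h\sqrt{k-j}.
$$
In that epoch, take $p=\mu_k+v_h/2$ and $p'=\mu_j-3v_h/2\le M_h-v_h$. Only the arms $j+1,\dots,k-1$ can have estimates in $(p,p')$. If arm $i$ is active, its estimate is at most $p$. Lemma 3.1(ii) with $m=k-j$ shows that arm $i$ is inactive after epoch $h_i$. Note also that $z_{h_i}\le\Delta_i$.

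For $m\in[K]$, using $h\le L_h$, we have
$$
(2v_h+8L_hu_h\sqrt m)^2\le C\,\frac{\ln(1/\delta)+mL_h^9/\rho^2}{n_h}.
$$
Thus, for $g\in(0,1]$, the inequality $2v_h+8L_hu_h\sqrt m\le g$ holds whenever
$$
n_h\ge\bar n(g,m):=\frac C{g^2}\Big(\ln\frac1\delta+\frac m{\rho^2}\ln^9\frac{2K}{\rho g}\Big).
$$
In particular, $n_{h_i}\le2\bar n(\Delta_k-\Delta_j,k-j)$ for all $j<k\le i$ with $\Delta_k>\Delta_j$.

For $\epsilon\in(0,1]$, let $h(\epsilon)$ be the first epoch from which $z_h\le\epsilon$ always holds. Then $n_{h(\epsilon)}\le2\bar n(\epsilon,1)$. When $\Delta_2>0$ we also allow $\epsilon=0$, with $h(0)=\infty$.

*Regret of an epoch.* Let $S_h=n_h\sum_{i\in A_h\setminus\{1\}}(\Delta_i+z_h)$. An epoch with $|A_h|=1$ has no regret. Otherwise,
$$
\sum_{a\in A_h}\Delta_a\le z_hD_h\le\sum_{a\in A_h}(\Delta_a+2z_h)\le\frac{4S_h}{n_h}.\tag{4}
$$
Exploration costs at most $S_h$, and exploitation costs at most $9n_hD_hz_h\le36S_h$.

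By the first inequality in (4), the exploration of epoch $h+1$ costs at most $2z_h\cdot n_h\widehat D_h$. This is $2z_h$ times the length of the exploitation step just completed. Each exploitation round of epoch $h$ costs at most $z_h$. Hence the epochs after $h(\epsilon)$ contribute at most $3\epsilon T$ to $R_T$.

*Summation.* Among the epochs $h\le h(\epsilon)$, arm $i$ contributes to $S_h$ only up to $h'=\min\{h_i,h(\epsilon)\}$. Its contribution $n_h(\Delta_i+z_h)$ grows by a factor of at least $\sqrt2$ per epoch, and $z_{h'}\le\max\{\Delta_i,\epsilon\}$. Therefore
$$
R_T\le3\epsilon T+C\sum_{i=2}^K(\Delta_i+\epsilon)\min\{n_{h_i},n_{h(\epsilon)}\}.\tag{5}
$$

For (3), take $\epsilon=0$. A pair attaining the minimum in (3) has $\Delta_k-\Delta_j\ge\Delta_2$, since otherwise $(1,2)$ would be better. So the logarithm in $\bar n$ is at most the one in (3).

For (2), the case $\epsilon_T=1$ is trivial. Otherwise take $\epsilon=\epsilon_T\ge1/(2T)$. Use the pair defining $W_i$ when $W_i\ge\epsilon$, and use $h(\epsilon)$ otherwise. The minimum in (5) is then at most
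$$
C\,\frac{\ln(1/\delta)+\rho^{-2}\ln^9(2KT/\rho)}{(W_i+\epsilon)^2}.
$$
The identity $H(\epsilon_T)=\rho^2\mathcal C_T$ concludes the proof. ∎

## Appendix C. Proofs Omitted from Section 5

### C.1 Additional Notation

Let $X_{k,t}$ be the $t$-th reward of arm $k$, drawn in advance. Given the seed, the action sequence is a function of these rewards, so all probabilities are polynomials in $\mu$. There are finitely many deterministic policies, so we may differentiate under $\mathbb E_\xi$.

If an event $E$ depends on arm $k$ only through its first $n$ rewards, then
$$
\partial_k\mathbb P_\mu(E\mid\xi)=\mathbb E_\mu[\mathbb 1_EZ_k(n)\mid\xi],\qquad Z_k(n)=\sum_{t\le n}\frac{X_{k,t}-\mu_k}{\mu_k(1-\mu_k)}.\tag{6}
$$
The scores of different arms are independent and centered. For means in $[1/4,3/4]$, the score $Z_k(n)$ has variance at most $16n/3$ and is sub-Gaussian with variance proxy $8n$.

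Let $\rho(\xi,\mu)$ be the probability that two executions with seed $\xi$ disagree, so that $\mathbb E_\xi\rho(\xi,\mu)\le\rho$. Define
$$
\chi(q)=3s^2-2s^3,\qquad s=\max\{2q-1,0\}.
$$
On $[0,1]$ this function is continuously differentiable and nondecreasing, and it vanishes on $[0,1/2]$. It satisfies $1-\chi(q)\le3(1-q)$ and $\chi'(q)\le24(1-q)$.

Let $q$ be the probability, given $\xi$, of an event determined by the action sequence. Then $\rho(\xi,\mu)\ge2q(1-q)$, which is at least $1-q$ when $q\ge1/2$. Hence
$$
0\le\chi'(q)\le24\,\rho(\xi,\mu).\tag{7}
$$

Finally, let $Q_{\mathbf a}(\xi,\mu)$ be the probability of the complete action sequence $\mathbf a$. For a set $\mathcal S$ of such sequences, put $\Psi_{\mathcal S}(\mu)=\mathbb E_\xi\sum_{\mathbf a\in\mathcal S}\chi(Q_{\mathbf a}(\xi,\mu))$.

**Lemma C.1.** *Let $\mu,\mu'\in[1/4,3/4]^K$.*

*(i) $\mathbb P_\mu(\mathcal S)-3\rho\le\Psi_{\mathcal S}(\mu)\le\mathbb P_\mu(\mathcal S)+\rho$.*

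*(ii) If $\sum_kN_k(\mu_k-\mu_k')^2\le V$ for every sequence in $\mathcal S$, then $\mathbb P_{\mu'}(\mathcal S)\ge\mathbb P_\mu(\mathcal S)-4\rho-56\rho\sqrt V$.*

**Proof.** (i) Fix $\xi$. A most likely sequence has probability at least $\sum_{\mathbf a}Q_{\mathbf a}^2=1-\rho(\xi,\mu)$, and $\chi(Q_{\mathbf a})=0$ for every other sequence. If it belongs to $\mathcal S$, the sum defining $\Psi_{\mathcal S}$ lies in $[1-3\rho(\xi,\mu),1]$, and $\mathbb P_\mu(\mathcal S\mid\xi)\ge1-\rho(\xi,\mu)$. If not, the sum is zero, and $\mathbb P_\mu(\mathcal S\mid\xi)\le\rho(\xi,\mu)$. Average over $\xi$.

(ii) Whether $\mathbf a$ is played depends only on the first $N_k(\mathbf a)$ rewards of each arm $k$. By (6) and the Cauchy–Schwarz inequality, for $\mathbf a\in\mathcal S$ the derivative of $Q_{\mathbf a}$ in the direction $\mu'-\mu$ is at most $\sqrt{16V/3}$ in absolute value. For each seed and instance, at most one sequence has $\chi'(Q_{\mathbf a})\ne0$. By (7), $\Psi_{\mathcal S}$ changes by at most $56\rho\sqrt V$ along the segment from $\mu$ to $\mu'$. Apply (i) at both ends. ∎

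### C.2 Proof of Lemma 5.1

We may replace $n$ by $\lfloor n\rfloor$. Say that an arm is *promoted* when it is selected for the $(n+1)$-th time. Let $Y$ list the promoted arms of $[i]$ in order of promotion.

Below, $y$ ranges over lists of distinct arms of $[i]$, and $yk$ denotes $y$ with $k$ appended. Let $E_y$ be the event that $y$ is a prefix of $Y$, and put
$$
q_y(\xi,\mu)=\mathbb P_\mu(E_y\mid\xi),\qquad F_y(\mu)=\mathbb E_\xi\chi(q_y(\xi,\mu)),\qquad p_y=\mathbb E[F_y(\mu)],
$$
where the last expectation is over the random instance.

**Step 1: A joint bound on derivatives.** For $j\in[i]$, let $\mathcal N_j$ be the set of lists $yk$ with $j\notin y$ and $|k-j|\le B$, allowing $k=j$. Define $G_j(\mu)=\sum_{y\in\mathcal N_j}|\partial_jF_y(\mu)|$. We claim that, at every $\mu$,
$$
\|G(\mu)\|_2\le C\rho B^{3/2}\sqrt n.\tag{8}
$$

Changing the rewards of arm $j$ after its first $n$ does not affect the actions up to and including the one that promotes $j$. So, for $y\in\mathcal N_j$, the event $E_y$ depends on arm $j$ only through its first $n$ rewards, and (6) applies.

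Fix $\xi$, $\mu$ and weights $\omega_j\ge0$. The nonempty lists with $q_y>1/2$ form a chain $y^1,\dots,y^m$ in the prefix order, with $m\le K$. Hence
$$
\sum_j\omega_j\sum_{y\in\mathcal N_j}|\chi'(q_y)\,\partial_jq_y|=\mathbb E_\mu\Big[\sum_{t=1}^m\mathbb 1_{E_{y^t}}\sum_j\alpha_{t,j}Z_j(n)\ \Big|\ \xi\Big],
$$
where the coefficients $\alpha_{t,j}$ do not depend on the rewards. By (7), $|\alpha_{t,j}|\le24\rho(\xi,\mu)\omega_j$. For each $j$, at most $2B+1$ coefficients are nonzero, because the lists $y^t$ end in distinct arms.

The events $E_{y^t}$ are nested. So the random variable inside the expectation is at most
$$
\max_{0\le t'\le m}\ \sum_j\Big(\sum_{t\le t'}\alpha_{t,j}\Big)Z_j(n).
$$
This is a maximum of at most $K+1$ centered sub-Gaussian variables, each with variance proxy at most $Cn\rho(\xi,\mu)^2B^2\|\omega\|_2^2$. Its expectation is at most $C\rho(\xi,\mu)B^{3/2}\sqrt n\,\|\omega\|_2$. Averaging over $\xi$ and taking $\omega=G(\mu)$ proves (8).

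Now define $g_j=\mathbb E\int_{I_j}G_j(\mu_{-j},x)\,dx$, where the $j$-th coordinate is replaced by $x$. We have $g_1=0$. For $j\ge2$, independence gives $g_j=|I_j|\,\mathbb E[G_j\mid j\text{ moves}]$, so $g_j^2\le(|I_j|^2/\theta_j)\,\mathbb E[G_j^2]$. By Cauchy–Schwarz and (8),
$$
\sum_{j\le i}g_j\le C\rho B^{3/2}\sqrt{nV_i}.\tag{9}
$$

**Step 2: Nearby arms are promoted at similar rates.** Let $j<k\le j+B$ be arms of $[i]$ outside $y$, and put $f=F_{yj}-F_{yk}$. Since the algorithm is symmetrized, $f(\mu)=0$ whenever $\mu_j=\mu_k$.

Starting from $\mu$, move coordinate $j$ to $\bar\mu_j$, and then move coordinate $k$ to $\bar\mu_j\in I_k$. Displaying only these two coordinates, we obtain
$$
|f(\mu_j,\mu_k)|\le\int_{I_j}|\partial_jf(x,\mu_k)|\,dx+\int_{I_k}|\partial_kf(\bar\mu_j,x)|\,dx.
$$
The event $\mu_j=\bar\mu_j$ has probability at least $1/2$, independently of the other coordinates. Thus
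$$
|p_{yj}-p_{yk}|\le\mathbb E\int_{I_j}|\partial_jf(x,\mu_k)|\,dx+2\,\mathbb E\int_{I_k}|\partial_kf(\mu_j,x)|\,dx.
$$

Let $e_y$ be the sum of $|p_{yj}-p_{yk}|$ over all such pairs. Both $yj$ and $yk$ belong to $\mathcal N_j\cap\mathcal N_k$, and each arm is in at most $2B$ pairs. By (9), for a small enough $c_0$,
$$
\sum_ye_y\le4B\sum_jg_j\le C\rho B^{5/2}\sqrt{nV_i}\le0.005.\tag{10}
$$

**Step 3: A random list with prefix probabilities $p_y$.** Draw $\mu$, $\xi$ and an independent uniform $U\in[0,1)$. The lists with $\chi(q_y(\xi,\mu))>U$ form a chain that is closed under prefixes. Let $Y^*$ be the longest one. Then $y$ is a prefix of $Y^*$ with probability $p_y$.

If $\chi(Q_{\mathbf a})>U$, then $Y^*$ is the promotion list of $\mathbf a$. Indeed, each prefix of that list has $q_y\ge Q_{\mathbf a}$, and every other list has $q_y<1/2$. Writing $\pi^*=\mathbb P(1\in Y^*,\,i\notin Y^*)$, Lemma C.1(i) gives
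$$
\mathbb P(N_i\le n<N_1)\le\pi^*+3\rho.\tag{11}
$$

**Step 4: Chaining.** A *block* is a set of $B$ consecutive arms of $[i]$. Call $y$ *open* if it contains neither $1$, nor $i$, nor a whole block. If $y$ is open, consecutive elements of $[i]\setminus y$ differ by at most $B$. By the triangle inequality, $p_{yk}\le p_{yi}+e_y$ for every $k\in[i]\setminus y$.

So, given an open prefix $y$ of $Y^*$, each arm comes next with probability at most $\lambda_y=(p_{yi}+e_y)/p_y$. Let $\Lambda$ be the sum of $\lambda_y$ over the open prefixes of $Y^*$. By (10),
$$
\mathbb E[\Lambda]\le\mathbb P(i\in Y^*)+0.005\le1-\pi^*+0.005.
$$

Arm $1$ is appended to an open prefix with probability at most $\mathbb E[\Lambda]$. For a block $S$, let $\nu_S$ count its arms that are appended to open prefixes. At each open prefix,
$$
\mathbb E\big[e^{\mathbb 1\{\text{the next arm is in }S\}}\mid y\big]\le1+(e-1)B\lambda_y\le e^{2B\lambda_y}.
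$$
Iterating along $Y^*$ gives $\mathbb E[e^{\nu_S-2B\Lambda}]\le1$. Hence $\mathbb P(\nu_S=B,\ \Lambda\le1/4)\le e^{-B/2}\le1/(20K)$.

If $1\in Y^*$ and $i\notin Y^*$, the shortest prefix of $Y^*$ that is not open either ends in $1$ or completes a block. Therefore
$$
\pi^*\le\mathbb E[\Lambda]+\mathbb P(\Lambda>1/4)+\frac1{20}\le5(1-\pi^*+0.005)+\frac1{20}.
$$
This gives $\pi^*\le0.85$, and (11) concludes the proof. ∎

### C.3 Proof of Theorem 5.2

It suffices to consider a symmetrized algorithm. Write $\epsilon=\epsilon_T$.

*Groups.* Partition $\{2,\dots,K\}$ according to the pair
$$
\big(\lfloor\log_{1+\gamma/2}(\Delta_i+\epsilon)\rfloor,\ \lfloor\log_2(W_i+\epsilon)\rfloor\big).
$$
Both $\Delta_i+\epsilon$ and $W_i+\epsilon$ are nondecreasing in $i$ and lie in $[\Delta_2+\epsilon,2]$. So the groups are intervals of indices, and their number is $J\le\frac C\gamma\ln\frac4{\Delta_2+\epsilon}$.

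*The base instance.* The *range* of a group $\{j,\dots,k\}$ is $[\Delta_j+\gamma\epsilon/2,\ \Delta_k+\gamma\epsilon/2]$. Place $\bar\Delta_j\le\dots\le\bar\Delta_k$ at equal distances across this range, endpoints included. Set $\bar\Delta_1=0$ and $\bar\mu_i=3/4-\bar\Delta_i\in[1/4,3/4]$.

Fix $i\ge2$ and a group $\{j,\dots,k\}$ with $j\le i$. The spacing that enters the group satisfies $\bar\Delta_j-\bar\Delta_{j-1}\le W_i+\epsilon$. If $k>j$, the squared spacings inside the group sum to
$$
\frac{(\Delta_k-\Delta_j)^2}{k-j}\le W_k^2\le4(W_j+\epsilon)^2\le4(W_i+\epsilon)^2.
$$
So the squared spacings up to arm $i$ sum to at most $5J(W_i+\epsilon)^2$.

Each interval $I_k$ consists of at most $B$ spacings, and each spacing is used by at most $B$ intervals. Taking $\theta_k=1/(100BJ)$ for all $k$, we obtain
$$
V_i\le500B^3J^2(W_i+\epsilon)^2.
$$

*Admissible instances.* Call the random instance *admissible* if none of the first $B$ arms of any group moves. This has probability at least $0.99$. In an admissible instance, every gap stays in the range of its group. The ranges are ordered, so the $i$-th sorted gap $\Delta_i'$ lies in the range of the group of $i$. Hence
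$$
|\Delta_i'-\Delta_i|\le\frac\gamma2(\Delta_i+\epsilon)+\frac{\gamma\epsilon}2\le\gamma(\Delta_i+\epsilon).
$$
Moreover, if the group of $i$ starts at $j$, then arm $i$ has gap at least $\frac\gamma2(\Delta_j+\epsilon)\ge\frac\gamma4(\Delta_i+\epsilon)$.

*Regret.* Set
$$
\kappa=\frac{c_0}{500B^8J^2},\qquad n_i=\frac{\kappa T\epsilon}{H(\epsilon)(W_i+\epsilon)^2}.
$$
Since $\rho^2T\epsilon\le H(\epsilon)$, Lemma 5.1 applies to each pair $(i,n_i)$. Since $H(\epsilon)\ge\epsilon/(W_i+\epsilon)^2$, we have $n_i\le T/2$.

Suppose first that $\mathbb P(\text{admissible},\,N_1\le T/2)\ge0.05$. Then $\mathbb E[R_T\mathbb 1_{\text{admissible}}]\ge c\gamma T\epsilon$. Otherwise, for every $i\ge2$,
$$
\mathbb P(\text{admissible},\,N_i>n_i)\ge0.99-0.05-0.88=0.06,
$$
and therefore
$$
\mathbb E[R_T\mathbb 1_{\text{admissible}}]\ge c\gamma\sum_{i\ge2}(\Delta_i+\epsilon)n_i=c\gamma\kappa T\epsilon.
$$
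In both cases, some admissible instance has expected regret at least $c\gamma\kappa\,\mathcal C_T$. The bounds on $B$ and $J$ give the statement. ∎

### C.4 Proof of Theorem 5.3

Let $\bar\mu_k=3/4-(k-1)s$ and $\theta_k=(k-1)/(2K)$. Then $|I_k|\le Bs$, and so
$$
V_i\le2KB^2s^2(1+\ln K)\le B^3Ks^2.
$$
Thus Lemma 5.1 applies to every $i$ with $n=\min\{T/2,\ c_0/(\rho^2B^8Ks^2)\}$.

Let $R$ be the expected regret of the symmetrized algorithm on $\bar\mu$. Suppose, for a contradiction, that $R\le c_1\min\{Ts,\ K/(\rho^2sB^8)\}$ for a sufficiently small universal $c_1$.

The gaps sum to at least $sK^2/4$, so some $i\ge2$ has $\mathbb E_{\bar\mu}[N_i]\le4R/(sK^2)$. Also, $\mathbb E_{\bar\mu}[T-N_1]\le R/s$. By Markov's inequality, the set $\mathcal S=\{N_i\le n<N_1\}$ satisfies $\mathbb P_{\bar\mu}(\mathcal S)\ge0.99$.

We transfer this to the random instance $\mu$. Put $V=(5600\rho)^{-2}$ and
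$$
\mathcal S_\mu=\mathcal S\cap\Big\{\sum_kN_k(\mu_k-\bar\mu_k)^2\le V\Big\}.
$$
If the algorithm runs on $\bar\mu$ and $\mu$ is drawn independently, then
$$
\mathbb E\sum_kN_k(\mu_k-\bar\mu_k)^2\le\sum_k\mathbb E_{\bar\mu}[N_k]\,\frac{k-1}{2K}B^2s^2=\frac{B^2sR}{2K}\le\frac V{100}.
$$
By Markov's inequality, $\mathbb P_{\bar\mu}(\mathcal S_\mu)$ is at least $0.98$ on average over $\mu$. By Lemma C.1(ii), $\mathbb P_\mu(\mathcal S)$ is then at least $0.98-0.04-0.01=0.93$ on average. This contradicts Lemma 5.1. ∎

### C.5 Proof of Theorem 5.4

**The hard instance.** Take $\Delta_i=\min\{i-1,r\}/(4r)$. Then $W_i=\sqrt{\min\{i-1,r\}}/(4r)$, so $H^\star=4r(K-1)$ and (1) applies.

Theorem 5.2 with $\gamma=1/8$ gives an instance on which the given algorithm has regret $\widetilde\Omega(K^{6/5}/\rho^2)$. Its best mean is $3/4$, and its gaps are at least $3\Delta_i/4$. So all its suboptimal arms have gap at least $1/(8r)$, and at most $r$ of its means exceed $5/8$.

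**The tailored algorithm.** Let $\mathcal M$ be the union of $[0,5/8]$ and the set of means of this instance. Put
$$
w=\frac1{64r},\qquad L=\ln\frac{8KT}\rho,\qquad\eta_1=\frac\rho{128L}\le\frac w2,\qquad\eta_2=\frac{\rho w}{400r}.
$$
Let $\varphi(x)$ be the length of $\{t\in[0,x]:\operatorname{dist}(t,\mathcal M)>w\}$, and let $\omega(x)=e^{16L\varphi(x)}$. The function $\varphi$ is $1$-Lipschitz and vanishes on $[0,5/8]$. Moreover, $\varphi(3/4)\ge1/8-2rw\ge1/16$.

The seed contains a uniform $\tau\in[w/4,w/3]$. For each arm, it also contains an independent unit-rate Poisson process of (time, height) points in $\mathbb R_+^2$. The algorithm proceeds as follows.

1. Pull each arm $\lceil L/\eta_1^2\rceil$ times, obtaining estimates $x_a$.
2. Order the arms by their *clocks*. The clock of $a$ is the earliest time of one of its points with height at most $\omega(x_a)$.
3. Inspect the first $r$ arms in this order. Pull the current arm $\lceil L/\eta_2^2\rceil$ times, obtaining an estimate $x_a'$. Commit to it for all remaining rounds if $|x_a'-3/4|\le\tau$, or if $\operatorname{dist}(x_a',\mathcal M)>\tau$, or if it is the $r$-th arm.

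By Hoeffding's inequality, all estimates have their respective accuracies $\eta_1$ and $\eta_2$, except with probability $4Ke^{-2L}\le\rho/(8T)$.

**Replicability.** Fix an arbitrary instance $\mu$, and compare a real execution with the ideal one that uses the true means. Call an arm *regular* if $\operatorname{dist}(\mu_a,\mathcal M)\le w/2$, and *irregular* otherwise. The ideal execution commits no later than at the first irregular arm.

Condition on accurate estimates $x_a$. For a regular arm, $\varphi$ is constant within distance $w/2$ of $\mu_a$, so its real and ideal clocks coincide.

For the irregular arms, take the earliest of all their points with height below $\max\{\omega(x_a),\omega(\mu_a)\}$. With probability at least $e^{-16L\eta_1}\ge1-\rho/8$, its height is also below the corresponding minimum. In that case the real and ideal orders agree up to and including the first irregular arm.

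The ideal execution compares at most $2r$ numbers with $\tau$. They are determined by the ideal order, which is independent of $\tau$. So one of them is within $\eta_2$ of $\tau$ with probability at most $48r\eta_2/w\le\rho/8$.

Altogether, a real execution departs from the ideal one with probability at most $3\rho/8$. Hence the algorithm is $\rho$-replicable.

**Regret.** On any relabeling of the hard instance, all means belong to $\mathcal M$. With accurate estimates, the clock of the best arm has rate at least $e^L$, while each arm with mean at most $5/8$ has rate $1$. So the best arm is among the first $r$, except with probability $Ke^{-L}\le1/T$.

No earlier arm causes a commitment, because $\eta_2\le\tau$ and its gap is at least $8w$. The best arm does cause one. The expected regret is therefore at most
$$
K\lceil L/\eta_1^2\rceil+r\lceil L/\eta_2^2\rceil+2=\mathcal O\Big(\frac{KL^3+r^5L}{\rho^2}\Big)=\widetilde{\mathcal O}\Big(\frac K{\rho^2}\Big).\qquad∎
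$$
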